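# Near-Optimal Far-Field Compression in Nearly Linear Time in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast kernel summation methods replace blocks of a kernel matrix by low-rank approximations. In high dimensions, series expansions have too many terms, and the singular value decomposition (SVD) costs more than direct summation. Row sampling is cheap, but its guarantees depend on the coherence of the block.

We show that, for the reciprocal distance kernel and its relatives, every compressible block can be compressed in nearly linear time. For any $N$ sources and targets in $\mathbb R^d$, we compute a rank $r$ approximation whose spectral and Frobenius errors are within a factor $1+\epsilon$ of optimal, up to a floor $\tau\|K\|_2$. The work is $N\operatorname{poly}(d,r,1/\epsilon,\log(N\Delta/\tau))$, where $\Delta$ is the spread of the points. Nothing is assumed about coherence, separation, or intrinsic dimension. The construction also gives a treecode whose error is controlled by the singular values of the far-field blocks alone.

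For the Gaussian kernel we obtain $N^{1+o(1)}$ work in polylogarithmic dimension, for subpolynomial ranks and bandwidths that are not too small. Our method solves a polynomial equation satisfied by the kernel, using a rank truncation that never increases the Schur multiplier norm. Conditional lower bounds show that some knowledge of the kernel, and some restriction on the bandwidth, are necessary.

## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be sources with charges $q_j$, let $y_1,\dots,y_m\in\mathbb R^d$ be targets, and put $N=m+n$. The potentials generated by a kernel $\mathcal K$ are

$$u=Kq,\qquad K_{ij}=\mathcal K(y_i,x_j).\tag{1.1}$$

Treecodes and fast multipole methods [11] accelerate (1.1) by compressing blocks of $K$. The length of their expansions grows quickly with $d$, even when the blocks have small numerical rank.

March and Biros [18] asked for a compression scheme with three properties. It should avoid exponential dependence on $d$, it should beat direct summation whenever the block is compressible, and it should treat the kernel as a black box. They proposed computing an interpolative decomposition (ID) from $s$ sampled rows. For uniform sampling they proved the projection error bound $\sqrt{1+6m/s}\,\sigma_{r+1}(K)$, provided $s$ is of order $m\gamma\log r$, where $\gamma\in[r/m,1]$ is the coherence. A coherent block may thus require every row. For an incoherent one, a small sample loses a factor of about $\sqrt m$ in the bound.

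Later work found serious obstacles. Under the strong exponential time hypothesis, high-accuracy summation takes $N^{2-o(1)}$ time for many classical kernels [1]. So does near-optimal low-rank approximation of several entrywise functions of low-rank matrices [23].

We show that the first two goals can nevertheless be met, with essentially the error of the SVD. Our algorithms build an operator $\tilde K$ that is cheap to apply and satisfies

$$\|K-\tilde K\|_2\le \epsilon\,\sigma_{r+1}(K)+\tau\|K\|_2 .\tag{1.2}$$

Here $\tau$ plays the role of a working precision. The operator may have rank larger than $r$, and near-optimal rank $r$ factorizations are easily extracted from it.

### 1.1. Contributions

- For the kernels $(c^2+\|y-x\|^2)^{-k/2}$, with a fixed integer $k\ge-1$, we achieve (1.2) for arbitrary point sets. The work per point is polynomial in $d$, $r$, $1/\epsilon$ and logarithmic factors (Theorem 4.1). We deduce a near-optimal truncated SVD, and an ID whose error bound involves neither $m$ nor the coherence (Corollary 4.2).
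- For the Gaussian kernel, with $\epsilon$ and the size of the data relative to the bandwidth held fixed, we achieve (1.2) with $(rd)^{O(\sqrt{\log(1/\tau)})}$ work per point (Theorem 4.3).
- Both results follow from a general theorem on matrices defined by entrywise polynomial equations (Theorem 3.3). It also covers other algebraic kernels (Theorem 4.4).
- Under the orthogonal vectors hypothesis, no kernel-independent method has a comparable guarantee (Proposition 4.5).

### 1.2. Limitations

We count exact real operations, including square roots and exponentials, and charge $O(pq\min(p,q))$ for the SVD of a $p\times q$ matrix. We do not study rounding errors or report experiments. The polynomials in our bounds have large degree.

The exponent $k$ is fixed while $d$ grows, so the polynomial bound does not cover $\|y-x\|^{2-d}$ for growing $d$. The Gaussian bound is not fully polynomial. We do not analyze the nearest-neighbor heuristic of [18].

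### 1.3. Related work

**Kernel summation.** The treecode ASKIT [19] is built on the sampling scheme of [18]. Cai, Chow and Xi [7] compress general rectangular kernel matrices in linear time, with error bounds expressed through covering radii of the selected points. Gilles and Wilber [10] give a fast randomly pivoted LU method for Cauchy-like matrices in the plane. Their bound on the expected squared error loses a factor $4^r$.

**Sublinear low-rank approximation.** Relative Frobenius error is attainable in sublinear time for positive semidefinite matrices and for negative-type distance matrices [3, 22]. These results do not apply to an off-diagonal block, whose rank can be far below that of the surrounding matrix. The sampling methods of [4, 15] handle distances between two point sets, with cost polynomial in the reciprocal of an additive error. Sarlós, Song, Woodruff and Zhang [23] obtain relative error for asymmetric polynomial kernels, which factor exactly. We know of no earlier nearly linear relative-error algorithm for off-diagonal blocks of our kernels in high dimensions.

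**Borrowed ideas.** Iteration with rank truncation is well established [2, 13], and Espig et al. [9] use it for entrywise inverses and square roots. What we add is a truncation that keeps the iteration in its region of convergence, and a comparison with $\sigma_{r+1}$ for every input. Jain, Tewari and Kar [16] showed that truncation to an inflated rank is nearly nonexpansive. Theorem 3.2 is in the spirit of the displacement rank bounds of Beckermann and Townsend [5]. Our tree is a signed variant of the spill tree [8, 17]. The relation used for the Gaussian is a variant of the classical Hermite–Padé approximation of exponentials [20].

### 1.4. Organization

Section 2 describes the approach. Section 3 states the general results, and section 4 applies them to individual kernels. Full proofs are in the appendix (section 6). Throughout, $d\ge2$, $r\ge1$, $\epsilon,\tau\in(0,1/8]$, and logarithms are natural.

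| Symbol | Meaning |
|---|---|
| $\sigma_i(M)$, $M_r$ | singular values and rank $r$ truncated SVD |
| $S\circ M$, $M^{\circ j}$, $f(M)$ | entrywise product, power and function |
| $\mathbf 1$ | the matrix of ones |
| $\gamma_2(M)$, $\bar M$ | factorization norm and weighted matrix (section 2.1) |

## 2. Overview of implicit representations

### 2.1. Factored matrices

**Definition 2.1.** The *width* of a factorization $M=A_1A_2^T$ is the number of columns of $A_1$. Its *height* is the largest row norm of $A_1$ times the largest row norm of $A_2$. The least height of a factorization of $M$ is the norm $\gamma_2(M)$.

Concatenating balanced factors gives a factorization of a sum, and widths and height bounds add. Taking tensor products of rows gives a factorization of an entrywise product, and widths and heights multiply. Each operation costs $O(N)$ times the new width. We also have

$$\max_{i,j}|S_{ij}|\le\gamma_2(S),\qquad \|S\circ M\|\le\gamma_2(S)\|M\|.\tag{2.1}$$

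The second inequality holds in the Frobenius norm by the first, in the spectral norm by Schur's multiplier bound [6, 14], and in the nuclear norm $\|\cdot\|_*$ by duality.

Kernel matrices take a simple form after diagonal scaling. We therefore fix positive diagonal matrices $D_1,D_2$ of Frobenius norm one, and write $\bar M=D_1MD_2$. Then

$$\overline{S\circ M}=S\circ\bar M,\qquad \min_{i,j}M_{ij}\le\|\bar M\|_2\le\|\bar M\|_F\le\max_{i,j}|M_{ij}|.\tag{2.2}$$

The lower bound follows by testing $\bar M$ against the diagonals of $D_1$ and $D_2$.

### 2.2. Our approach

Suppose $T$ has width $d$. Expanding $\mathbf 1-(\mathbf 1-T)^{\circ 1/2}$ to order $p$ produces a width of about $d^p$. The same matrix solves the quadratic equation $L=\frac12(T+L\circ L)$, whatever accuracy is wanted. We work with the equation.

**Definition 2.2.** An *implicit representation* of degree $b\ge1$, width $w\ge1$, radius $\rho$ and rate $\theta<1$ is a map

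$$\Phi(L)=\sum_{j=0}^b C_j\circ L^{\circ j},$$

where each $C_j$ is given by a factorization of width at most $w$ and height at most $c_j$, and $\phi(z)=\sum_jc_jz^j$ satisfies $\phi(\rho)\le\rho$ and $\phi'(\rho)\le\theta$.

If $L$ has width $p\ge1$ and height at most $\rho$, then $\Phi(L)$ has width at most $(b+1)wp^b$ and height at most $\rho$. For $L,L'$ in the ball $\{\gamma_2\le\rho\}$, factoring each difference of powers gives

$$\Phi(L)-\Phi(L')=S\circ(L-L'),\qquad \gamma_2(S)\le\theta.\tag{2.3}$$

Hence $\Phi$ has a unique fixed point $L_\star$ in this ball. Our algorithm starts at $L_0=0$ and repeats

$$L_{i+1}=\operatorname{Truncate}(\Phi(L_i)).\tag{2.4}$$

## 3. Theoretical results

**A problem case.** An entrywise quadratic equation typically has $2^{mn}$ solutions. Switching one entry to the wrong root is a rank one change that leaves the residual zero. Hidden entries of this kind drive the lower bounds in [23]. We exclude them by keeping every iterate in the ball $\{\gamma_2\le\rho\}$.

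The truncated SVD does not preserve this ball. The matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ has $\gamma_2=2/\sqrt3<1.16$, while its rank one truncation has an entry above $1.17$. A logarithmic increase in rank removes the difficulty.

**Lemma 3.1 (Truncation).** *Let $M$ be given with width $p$ and height at most $\rho$. Let $s\ge1$ be an integer, let $\eta,\zeta\in(0,1]$, and put $J=1+2\eta^{-1}\log(1/\zeta)$. In $O(Np^2+J)$ operations one can compute $M'$, of width at most $sJ$ and height at most $\rho$, such that*

$$\|\bar M'-\bar M\|_2\le(1+\eta)\sigma_{s+1}(\bar M)+\zeta\rho,\tag{3.1}$$

*and such that, for every $Z$ of rank at most $R\le s$,*

$$\|\bar M'-Z\|_F\le(1+\eta)\Big(1+\sqrt{\tfrac{R}{s+1-R}}\Big)\big(\|\bar M-Z\|_F+\zeta\rho\big).\tag{3.2}$$

The proof applies one orthogonal projection to the rows of both factors, which cannot increase the height. The projection commutes with a rounded version of the Gram matrix of one factor, which controls the error.

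The next result bounds the entire tail of the spectrum of $\bar L_\star$ by a single singular value. It lets us turn Frobenius estimates into estimates in terms of $\sigma_{r+1}$.

**Theorem 3.2.** *Let $\Phi$ have rate $1-g$, and put $p=\lfloor r(1+2\log(1/\tau))\rfloor$. There is a matrix $L$ of rank at most $p$ with*

$$\|\bar L_\star-\bar L\|_*\le\frac{2(b+2)wp^b}{g}\big(2\sigma_{r+1}(\bar L_\star)+\tau\rho\big).$$

*Proof (sketch).* Truncate $L_\star$ to obtain $L$. The residual $\Phi(L)-L$ has low rank, so its nuclear and spectral norms are comparable. By (2.3), the residual and the error differ by a bounded multiplier with bounded inverse. ∎

**Theorem 3.3.** *Let $\Phi$ be an implicit representation, and put $\sigma=\sigma_{r+1}(\bar L_\star)$. A deterministic algorithm computes a factored matrix $L$ of height at most $\rho$ with the following guarantees.*

*(a) If $\theta\le1/6$, then $\|\bar L-\bar L_\star\|_2\le4\theta\sigma+\tau\rho$. The work is $N\big(w\,(r\log(1/\tau))^b\big)^{O(1)}$.*

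*(b) If $\theta=1-g$ and $b$ is fixed, then $\|\bar L-\bar L_\star\|_F\le\epsilon\sigma+\tau\rho$. The work is $N\operatorname{poly}(w,r,1/g,1/\epsilon,\log(1/\tau))$.*

*In both cases the width of $L$ obeys the same bound as the work per point.*

*Proof (sketch).* In (a), the contraction outweighs the loss in (3.1). In (b), we choose $s$ large enough that (3.2) is nearly nonexpansive, and compare the iterates with the approximation supplied by Theorem 3.2. ∎

## 4. Results for individual kernels

### 4.1. Laplace-type kernels

Fix an integer $k\ge-1$. For $c\ge0$, let

$$\mathcal K(y,x)=(c^2+\|y-x\|^2)^{-k/2},\tag{4.1}$$

with infinite self-interactions set to zero. This family contains the Coulomb, Cauchy, inverse multiquadric, multiquadric and Euclidean distance kernels.

Call a submatrix *$\mu$-separated* if its points lie in a ball with some center $o$ and radius $R>0$, and some unit vector $e$ satisfies $\langle y-o,e\rangle\ge\mu R$ for its targets and $\langle x-o,e\rangle\le-\mu R$ for its sources. Let $\Delta\ge2$ be a known upper bound on the diameter of the data divided by the smallest nonzero source–target distance.

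**Theorem 4.1.** *Let $K$ be the matrix of (4.1) on arbitrary sources and targets in $\mathbb R^d$. There is a randomized algorithm with expected work*

$$N\operatorname{poly}\big(d,r,1/\epsilon,\log(N\Delta/\tau)\big)\tag{4.2}$$

*whose output $\tilde K$ always satisfies*

$$\|K-\tilde K\|_2\le\epsilon\max_{K'}\sigma_{r+1}(K')+\tau\|K\|_2 .\tag{4.3}$$

*The maximum is over the $\mu$-separated submatrices $K'$ of $K$, where $1/\mu=O(d^{3/2}\log(d\Delta))$. In particular, (1.2) holds. Both $\tilde K$ and $\tilde K^T$ can be applied to a vector with work (4.2).*

The theorem applies when the sources and targets coincide and $K$ has full numerical rank. It is then a treecode that succeeds whenever the far-field blocks are compressible. Applied to a single block, it gives an outgoing representation of the kind sought in [18].

**Corollary 4.2.** *In the setting of Theorem 4.1, let $r<\min(m,n)$ and $\hat\sigma=\sigma_{r+1}(K)+\tau\|K\|_2$. With expected work (4.2), and with probability at least $0.99$, one can compute a matrix $L$ of rank at most $r$ such that*

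$$\|K-L\|_2\le(1+\epsilon)\hat\sigma,\qquad \|K-L\|_F\le\|K-K_r\|_F+\epsilon\hat\sigma .$$

*One also obtains a matrix $C$ of $r$ columns of $K$, and a matrix $P$ that contains the $r\times r$ identity and has entries bounded by $2$, such that*

$$\|K-CP\|_2\le(1+\epsilon)\sqrt{1+4r(n-r)}\;\hat\sigma .$$

Up to $\epsilon$ and $\tau$, this is the guarantee of a strong rank-revealing QR factorization of the whole block [12].

### 4.2. Gaussian kernel

Let $\mathcal K(y,x)=\exp(-\|y-x\|^2/2h^2)$. Suppose the targets lie in a given ball of radius $R_Y$ and the sources in a given ball of radius $R_X$. The balls may overlap or be far apart. Put $B=\max(1,R_XR_Y/h^2)$.

The exponential satisfies no polynomial equation. However, it satisfies approximate equations whose accuracy depends on the *product* of their degrees in the two variables.

**Theorem 4.3.** *There is an absolute constant $C_*$ with the following property. Let $a$ and $b$ be positive integers, with $b$ odd and $(C_*B/a)^{ab}\le\epsilon\tau$. A deterministic algorithm computes a factored $\tilde K$ satisfying (1.2) with work*

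$$N\big(d^{\,a}\,\hat r^{\,b}\big)^{O(1)},\qquad \hat r=r\,d^{\,B+\log(b/\epsilon)}\log(1/\tau).$$

**Fixed bandwidth.** Let $B$ and $\epsilon$ be fixed, and put $\Lambda=\log(1/\tau)$. We may take $a=\lceil eC_*B\sqrt\Lambda\rceil$ and $b=O(1+\sqrt\Lambda/\log\Lambda)$. The work is $N(rd)^{O(\sqrt\Lambda)}$. A Taylor expansion of accuracy $\tau$ needs degree $\Theta(\Lambda/\log\Lambda)$ in $d$ variables.

**Almost linear time.** Suppose that

$$d,\ 1/\epsilon\le(\log N)^{O(1)},\qquad B\le(\log N)^{1-\Omega(1)},\qquad r=N^{o(1)},\qquad \tau\ge N^{-O(1)}.$$

For fixed $\delta>0$, take $a=\lceil\delta\log N/\log\log N\rceil$. Then $\log(a/C_*B)=\Omega(\log\log N)$, so $b=O(1/\delta)$ suffices. We have $d^a=N^{O(\delta)}$ and $\hat r=N^{o(1)}$. Letting $\delta$ tend slowly to zero gives work $N^{1+o(1)}$. For comparison, the Taylor expansion has more than $N$ terms already for $B=1$, $d=\log^2N$ and $\tau=N^{-3}$.

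The proof of Corollary 4.2 uses only (1.2) and fast products with $\tilde K$. Its spectral and ID bounds therefore also hold in these two regimes.

### 4.3. Other algebraic kernels

**Theorem 4.4.** *Fix $B>0$ and a function $f$ that is analytic near the disc $|t|\le B$ and real for real $t$. Suppose a real polynomial $P(t,u)$ satisfies $P(t,f(t))=0$ and $\partial_uP(t,f(t))\ne0$ on the disc. Given $T$ of width $d$ and height at most $B$, one can compute a factored $L$ with*

$$\|\overline{f(T)}-\bar L\|_F\le\epsilon\,\sigma_{r+1}\big(\overline{f(T)}\big)+\tau$$

*in $N\operatorname{poly}(d,r,1/\epsilon,\log(1/\tau))$ operations. The polynomial depends on $f$ and $B$.*

By identity (6.1) below, this covers $(c^2+\|y-x\|^2)^\alpha$ for every fixed rational $\alpha$, on $\mu$-separated blocks with fixed $\mu$.

### 4.4. Polynomial kernels and lower bounds

The orthogonal vectors hypothesis concerns two lists of $n$ vectors in $\{0,1\}^{d}$. It states that for every $\delta>0$ there is a $C$ such that, when $d=\lceil C\log n\rceil$, no randomized algorithm detects an orthogonal pair in time $O(n^{2-\delta})$. It follows from the randomized strong exponential time hypothesis [24]. We assume it in our model of computation.

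**Proposition 4.5.** *Under this hypothesis, there is no $\delta>0$ for which one can build and apply a $\tilde K$ satisfying (1.2), with $\epsilon=1/8$, in time $N^{2-\delta}\operatorname{poly}(d,r,\log(1/\tau))$ for either of the following classes:*

*(a) kernels $f(\langle y,x\rangle)$ on the unit ball, where $f$ is a degree $d$ polynomial given with the input and $|f|\le2$ on the complex disc $|t|\le2$;*

*(b) Gaussian kernels with $B\le\log^3N$.*

Thus analyticity and compressibility together are not enough for a kernel-independent version of Theorem 4.1.

## 5. Conclusion

For the kernels (4.1), a good low-rank approximation can be found in nearly linear time whenever one exists, with polynomial dependence on the dimension. The Gaussian kernel has a similar property in a more limited range. The only analytic information used is an equation, exact or approximate, satisfied by the kernel. It remains open whether the Gaussian admits a fully polynomial bound for fixed $B$, and whether the exponents can be reduced to practical values.

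## 6. Appendix

### 6.1. Proof of Lemma 3.1

Write $M=A_1A_2^T$ with row norms at most $1$ and $\rho$, respectively. Then $\|D_1A_1\|_2\le1$ and $\|D_2A_2\|_F\le\rho$. The truncation is computed as follows.

1. Let $U\Sigma V^T$ be the part of the SVD of $D_1A_1$ with singular values above $\zeta$.
2. Round each of these values up to an integer power of $1+\eta$, obtaining $\hat\Sigma$. It has at most $J$ distinct diagonal entries.
3. Take the $s$ leading left singular vectors of $C=\hat\Sigma V^TA_2^TD_2$, or all of them if there are fewer. Split each into its components in the eigenspaces of $\hat\Sigma$. Let the columns of $W$ be an orthonormal basis for the span of these components.
4. Return $M'=(A_1VW)(A_2VW)^T$.

The cost and the width are as claimed. The height does not increase, because $VW$ has orthonormal columns.

The projector $\Pi=WW^T$ commutes with $\hat\Sigma$. Define

$$F=I-UU^T+U\Sigma\hat\Sigma^{-1}U^T,\qquad \hat M=UC,\qquad Q=U\Pi U^T.$$

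Then $\|F\|_2\le1$, $\|F^{-1}\|_2\le1+\eta$, and

$$F\hat M=UU^T\bar M,\qquad FQ\hat M=\bar M',\qquad \|\bar M-F\hat M\|_F\le\zeta\rho .$$

The range of the orthogonal projector $Q$ contains the leading left singular vectors of $\hat M$. Therefore

$$\|(I-Q)\hat M\|_2\le\sigma_{s+1}(\hat M)\le(1+\eta)\sigma_{s+1}(\bar M),$$

which proves (3.1).

For (3.2), put $\hat Z=F^{-1}Z$ and $E=\hat M-\hat Z$. Let $P$ be the orthogonal projector onto the row space of $Z$. Since $\hat ZP=\hat Z$,

$$Q\hat M-\hat Z=\big[QE+(I-Q)EP\big]-(I-Q)\hat MP .$$

The two terms in the bracket are orthogonal, so the bracket has Frobenius norm at most $\|E\|_F$. By Weyl's inequality, the last term has Frobenius norm at most

$$\sqrt R\,\sigma_{s+1}(\hat M)\le\sqrt R\,\sigma_{s+1-R}(E)\le\sqrt{R/(s+1-R)}\,\|E\|_F.$$

Finally, $\bar M'-Z=F(Q\hat M-\hat Z)$ and $\|E\|_F\le(1+\eta)(\|\bar M-Z\|_F+\zeta\rho)$. ∎

### 6.2. Proof of Theorem 3.2

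Apply Lemma 3.1 to a factorization of $L_\star$ of height at most $\rho$, with $s=r$, $\eta=1$ and $\zeta=\tau$. This step is used only in the analysis. It gives $L$ of rank at most $p$, with $\gamma_2(L)\le\rho$ and

$$\|\bar L_\star-\bar L\|_2\le\delta:=2\sigma_{r+1}(\bar L_\star)+\tau\rho.$$

The residual $Y=\Phi(L)-L$ has rank at most $p_1=(b+2)wp^b$. By (2.3),

$$Y=(\mathbf 1-S)\circ(L_\star-L),\qquad\gamma_2(S)\le1-g.$$

Thus $\|\bar Y\|_*\le p_1\|\bar Y\|_2\le2p_1\delta$. Moreover, $L_\star-L=\big(\sum_{i\ge0}S^{\circ i}\big)\circ Y$, and the series has $\gamma_2$ norm at most $1/g$. The nuclear norm case of (2.1) completes the proof. ∎

### 6.3. Proof of Theorem 3.3

All iterates of (2.4) have height at most $\rho$, so (2.3) applies at every step.

**Part (a).** Use $s=r$, $\eta=1$ and $\zeta=\tau$, and put $e_i=\|\bar L_i-\bar L_\star\|_2$. Then $e_0\le\rho$ and $\|\overline{\Phi(L_i)}-\bar L_\star\|_2\le\theta e_i$. By (3.1),

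$$e_{i+1}\le\theta e_i+2(\sigma+\theta e_i)+\tau\rho\le e_i/2+2\sigma+\tau\rho .$$

After $\lceil\log_2(1/\tau)\rceil$ steps, $e_i\le4\sigma+3\tau\rho$. Return $\Phi(L_i)$, whose error is at most $\theta e_i\le4\theta\sigma+\tau\rho$. No width exceeds $(b+1)w\big(r(1+2\log(1/\tau))\big)^b$, which gives the work bound.

**Part (b).** Keep $p$, $p_1$ and $\delta$ from section 6.2, and put $q=\lceil(32p_1/(g^2\epsilon))^2\rceil$. Every matrix $E$ satisfies

$$\|E-E_q\|_F^2\le\sigma_{q+1}(E)\|E\|_*\le\|E\|_*^2/q.$$

Hence Theorem 3.2 provides a matrix $Z$ of rank at most $R=p+q$ with

$$t:=\|\bar L_\star-Z\|_F\le\frac{2p_1\delta}{g\sqrt q}\le\frac{g\epsilon\delta}{16}.$$

Run (2.4) with $s=\lceil R(1+64/g^2)\rceil$, $\eta=g/8$ and $\zeta=g\tau/16$. The factor in (3.2) is at most $(1+g/8)^2\le1+g/2$. Put $e_i=\|\bar L_i-Z\|_F$. By (2.3),

$$\|\overline{\Phi(L_i)}-Z\|_F\le(1-g)e_i+2t,$$

and therefore

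$$e_{i+1}\le(1-g/2)e_i+3t+2\zeta\rho,\qquad e_0\le\rho+t.$$

For $i=\lceil(2/g)\log(4/\tau)\rceil$, we obtain

$$\|\bar L_i-\bar L_\star\|_F\le e_i+t\le\frac{\tau\rho}4+\frac{8t}g+\frac{4\zeta\rho}g\le\frac{\epsilon\delta}2+\frac{\tau\rho}2\le\epsilon\sigma+\tau\rho .$$

For fixed $b$, the number of steps and all widths are polynomial in the stated parameters. ∎

### 6.4. Proof of Theorem 4.1

We first compress one $\mu$-separated block, with work polynomial in $1/\mu$. We then decompose $K$ into such blocks.

**Normal form.** Translate and scale the block so that $o=0$ and $R^2+c^2=1$. Put $\nu=\mu R$, and define

$$y'=y-\nu e,\qquad c_y=4\nu\langle y',e\rangle+2\nu^2+c^2/2,$$

$$x'=x+\nu e,\qquad c_x=-4\nu\langle x',e\rangle+2\nu^2+c^2/2 .$$

For a source or target $z$, put $s_z=c_z+\|z'\|^2$ and $a_z=(1-s_z,\,2z')/(1+s_z)\in\mathbb R^{d+1}$. Expanding the squares gives

$$c^2+\|y-x\|^2=s_y+s_x-2\langle y',x'\rangle=\tfrac12(1+s_y)(1+s_x)\big(1-\langle a_y,a_x\rangle\big).\tag{6.1}$$

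Separation gives $c_z\ge2\nu^2+c^2/2\ge\mu^2/2$. Also,

$$s_y=\|y\|^2+2\nu\langle y,e\rangle-\nu^2+c^2/2\le2R^2+c^2/2\le2,$$

and likewise $s_x\le2$. Hence

$$\|a_z\|^2=1-\frac{4c_z}{(1+s_z)^2}\le1-g,\qquad g=2\mu^2/9.$$

The matrix $T=(\langle a_y,a_x\rangle)$ thus has width $d+1$ and height at most $1-g$. Put $G=\mathbf 1-T$, and take weights proportional to $(1+s_z)^{-k/2}$. The block is then a known positive multiple of $\overline{G^{\circ(-k/2)}}$.

**Compressing the block.** Let $\ell=\lceil k/2\rceil$ and $F_j=G^{\circ(\ell-j-k/2)}$ for $0\le j\le\ell$. We want $F_\ell$, and $F_0$ is either $\mathbf 1$ or $G^{\circ1/2}$. Put $\sigma=\sigma_{r+1}(\bar F_\ell)$ and $r'=r(d+2)^\ell+1$.

We have $\bar F_j=G^{\circ(\ell-j)}\circ\bar F_\ell$. The multiplier has rank at most $(d+2)^\ell$ and $\gamma_2$ norm at most $2^\ell$. Applying it to the truncated SVD of $\bar F_\ell$ shows that

$$\sigma_{r'}(\bar F_j)\le2^\ell\sigma\qquad(0\le j\le\ell).\tag{6.2}$$

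We compute approximations $\tilde F_j$ of height at most $2g^{-j}$. Each stage uses Theorem 3.3(b) with parameters $r',\epsilon',\tau'$. Let $e_j=\|D_1(\tilde F_j-F_j)D_2\|_2$.

For even $k$, take $\tilde F_0=\mathbf 1$. For odd $k$, the map $\Phi(L)=\frac12(T+L\circ L)$ has radius and rate $1-\sqrt g$, because

$$\tfrac12\big(1-g+(1-\sqrt g)^2\big)=1-\sqrt g.$$

Its fixed point has entries below one and satisfies $(\mathbf 1-L_\star)^{\circ2}=G$. So $L_\star=\mathbf 1-F_0$, and $\sigma_{r'+1}(\bar L_\star)\le2^\ell\sigma$ by (6.2). Subtracting the computed approximation from $\mathbf 1$ gives $\tilde F_0$, of height at most $2$, with $e_0\le2^\ell\epsilon'\sigma+\tau'$.

For $j\ge1$, the map $\Phi(L)=\tilde F_{j-1}+T\circ L$ has radius $2g^{-j}$ and rate $1-g$. Its fixed point is $G^{\circ(-1)}\circ\tilde F_{j-1}$. Since $\gamma_2(G^{\circ(-1)})\le1/g$, the weighted fixed point is within $e_{j-1}/g$ of $\bar F_j$ in spectral norm. By (6.2) and Theorem 3.3(b),

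$$e_j\le2e_{j-1}/g+2^\ell\epsilon'\sigma+2g^{-\ell}\tau'.$$

It follows that $e_\ell\le(\ell+1)(2/g)^\ell(2^\ell\epsilon'\sigma+2g^{-\ell}\tau')$.

The entries of $G$ lie in $[g,2]$, so (2.2) gives $\|\bar F_\ell\|_2\ge\min(2^{-k/2},\sqrt g)$. As $k$ is fixed, we may take $\epsilon'/\epsilon$ and $\tau'/\tau$ to be fixed powers of $g$. This gives (1.2) for the block, with $\operatorname{poly}(d,r,1/\mu,1/\epsilon,\log(1/\tau))$ work per point.

**The tree.** Put $H=d\lceil\log_{3/2}(2\sqrt d\,\Delta)\rceil$ and $M=24H$. Each node has a box, a set of points in that box, and a sign. The root has a smallest axis-parallel bounding cube, all the points, and sign $+1$. Successive levels cut the coordinates in cyclic order.

At a node of depth less than $H$, let $\lambda$ be the length of the side being cut. Divide the middle third of that side into $M$ equal half-open intervals, and choose one uniformly and independently. Let $P_-$, $P_0$ and $P_+$ be the points below, inside and above the corresponding slab.

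Record two blocks with the sign of the node: targets in $P_+$ with sources in $P_-$, and targets in $P_-$ with sources in $P_+$. Create children $P_-\cup P_0$ and $P_0\cup P_+$ with the same sign, and a child $P_0$ with the opposite sign. Give each child a box whose cut side has length exactly $2\lambda/3$, and discard empty children.

The side being cut is always a longest side. The box therefore has diameter at most $\sqrt d\,\lambda$, and the slab has half-width $\lambda/(6M)$. So each recorded block is $\mu$-separated with $\mu=1/(6M\sqrt d)$.

At depth $H$, the diameter of a box is below every nonzero source–target distance. The block of a leaf is therefore constant, and we store it exactly. By inclusion–exclusion at each node, $K$ is the signed sum of the recorded blocks and the leaf blocks, each padded with zeros.

**Overlap.** Fix a point, and let $Z_h$ be the number of nodes of depth $h$ that contain it. Each such node passes the point to three children with probability at most $1/M$, and to one child otherwise. Thus $Z_h$ is nondecreasing, and for $z\ge1$,

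$$\mathbb E\,z^{Z_{h+1}}\le\mathbb E\,\psi(z)^{Z_h},\qquad\psi(z)=z+(z^3-z)/M.$$

On $[1,3]$ we have $\psi(z)\le z+1/H$. Iterating from $z=2$ gives $\mathbb E\,2^{Z_H}\le3$. With probability at least $1/2$, every point therefore has $Z_H\le\log_2(6N)$. We restart whenever a level violates this bound.

After at most two attempts in expectation, each point lies in at most $\omega=H\log_2(6N)$ recorded blocks. Compress every recorded block with parameters $\epsilon/\omega$ and $\tau/\omega$. The block dimensions sum to at most $\omega N$, which gives (4.2).

Let $E_\beta$ be the error on block $\beta$. For unit vectors $v$ and $q$, with restrictions $v_\beta$ and $q_\beta$ to that block, Cauchy–Schwarz gives

$$|v^T(K-\tilde K)q|\le\sum_\beta\|E_\beta\|_2\|v_\beta\|\|q_\beta\|\le\omega\max_\beta\|E_\beta\|_2 .$$

The singular values of a submatrix are at most those of $K$, so (4.3) and (1.2) follow. ∎

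### 6.5. Proof of Corollary 4.2

For a parameter $\epsilon'\le\epsilon/4$, compute $\tilde K=K+E$ with $\|E\|_2\le\epsilon'\hat\sigma$. Then $\tilde\sigma:=\sigma_{r+1}(\tilde K)\le(1+\epsilon')\hat\sigma$.

By [21, Theorem 1], $O(\epsilon'^{-1}\log N)$ steps of randomized subspace iteration give an $n\times r$ matrix $V$ with orthonormal columns such that, with probability $0.99$,

$$\|\tilde K(I-VV^T)\|_2\le(1+\epsilon')\tilde\sigma,\qquad\|\tilde KV\|_F^2\ge\|\tilde K_r\|_F^2-r\epsilon'\tilde\sigma^2 .$$

Put $L=\tilde KVV^T$. The first inequality gives $\|K-L\|_2\le(1+4\epsilon')\hat\sigma$.

The second gives $\|\tilde K-L\|_F^2\le\|\tilde K-K_r\|_F^2+r\epsilon'\tilde\sigma^2$. The matrix $L-K_r$ has rank at most $2r$ and spectral norm at most $3\hat\sigma$. Substituting $\tilde K=K+E$ yields

$$\|K-L\|_F^2-\|K-K_r\|_F^2\le2\langle E,L-K_r\rangle+r\epsilon'\tilde\sigma^2\le16r\epsilon'\hat\sigma^2 .$$

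The Frobenius bound follows with $\epsilon'=\epsilon^2/(16r)$. The other two bounds need only $\epsilon'=\epsilon/4$.

Strong rank-revealing QR applied to $V^T$ [12] finds, in $n\operatorname{poly}(r,\log n)$ operations, a column selection matrix $S$ such that $P=(V^TS)^{-1}V^T$ has entries bounded by $2$. Put $C=KS$. Since $LSP=L$,

$$K-CP=(K-L)(I-SP).$$

The matrix $SP$ is a nontrivial projector, so $\|I-SP\|_2=\|SP\|_2\le\sqrt{1+4r(n-r)}$. ∎

### 6.6. Proof of Theorem 4.4

The following lemma turns scalar estimates into an implicit representation. We use it again for the Gaussian.

**Lemma 6.1.** *Let $0<B<B'$, $\kappa=B'/(B'-B)$ and $0<\theta\le1/2$. Let $\Psi(t,u)$ and $p(t)$ be real polynomials. Suppose that, for all complex $t,u$ with $|t|\le B'$ and $|u-f(t)|\le3\rho$,*

$$|f(t)-p(t)|\le\frac{\rho}{8\kappa},\qquad|\Psi(t,f(t))-f(t)|\le\tau_0\le\frac\rho{8\kappa},\qquad|\partial_u\Psi(t,u)|\le\frac\theta{2\kappa}.$$

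*If $T$ has height at most $B$, then $\Phi(L)=\Psi(T,p(T)+L)-p(T)$ is an implicit representation of radius $\rho$ and rate $\theta$. Every entry of $p(T)+L_\star-f(T)$ has modulus at most $2\tau_0$.*

*Proof.* Write $\Psi(t,p(t)+v)-p(t)=\sum_{i,j}\phi_{ij}t^iv^j$, and take $c_j=\sum_i|\phi_{ij}|B^i$. Cauchy's estimate for the $v$-derivative on $|t|\le B'$, $|v|\le2\rho$ gives

$$j|\phi_{ij}|\le\frac\theta{2\kappa}B'^{-i}(2\rho)^{1-j}\qquad(j\ge1).$$

Summing the two geometric series gives $\phi'(\rho)\le\theta$.

The hypotheses also give $|\Psi(t,p(t))-p(t)|\le3\rho/(8\kappa)$. Cauchy's estimate then gives $\phi(0)\le3\rho/8$. Hence $\phi(\rho)\le\phi(0)+\rho\phi'(\rho)\le\rho$.

Finally, let $t$ and $u$ be corresponding entries of $T$ and $p(T)+L_\star$. Then $u=\Psi(t,u)$ and $|u-f(t)|\le3\rho$. Therefore $|u-f(t)|\le\frac12|u-f(t)|+\tau_0$. ∎

*Proof of Theorem 4.4.* Choose $B'>B$ so that the hypotheses hold near $|t|\le B'$, and put $\theta=1/2$. Let $V$ be a Taylor polynomial of $1/\partial_uP(t,f(t))$ such that

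$$|1-V(t)\,\partial_uP(t,f(t))|\le\theta/(4\kappa)\qquad(|t|\le B').$$

Put $\Psi=u-V(t)P(t,u)$. By uniform continuity, the derivative condition of Lemma 6.1 holds for some $\rho\in(0,1]$. The other two conditions hold with $\tau_0=0$ and a Taylor polynomial $p$ of $f$.

All the degrees depend only on $f$ and $B$, so $\Phi$ and $p(T)$ have width $d^{O(1)}$. Let $r'$ be $r$ plus the width of $p(T)$. Then $\sigma_{r'+1}(\bar L_\star)\le\sigma_{r+1}(\overline{f(T)})$. Apply Theorem 3.3(b) with rank $r'$, and add $p(T)$ to the result. ∎

### 6.7. Proof of Theorem 4.3

**Lemma 6.2.** *Let $\beta\ge1$ and $\xi\in(0,1)$. Let $a\ge\beta$ and $b=2j_0+1$ be positive integers. Put $\delta_{j_0+1}=1$, $\delta_{j_0}=-1$, and $\delta_j=0$ otherwise. There are real polynomials $A_0,\dots,A_b$ of degree $O(a+b\beta+\log(1/\xi))$, computable in time polynomial in this bound, such that for complex $|t|\le\beta$,*

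$$|A_j(t)e^{jt}-\delta_j|\le\xi,\qquad\Big|\sum_{j=0}^bA_j(t)e^{jt}\Big|\le2\beta\Big(\frac{e^3\beta}a\Big)^{ab}.$$

*Proof.* Define

$$Q(z)=\prod_{j=0}^b\frac{z-j}{b/2-j}=\prod_{i=0}^{j_0}\Big(1-\frac{(z-b/2)^2}{(i+1/2)^2}\Big),\qquad R(z)=\int_{j_0}^{j_0+1}\frac{1-Q(s)^a/Q(z)^a}{z-s}\,ds .$$

The function $R$ is rational, with poles of order at most $a$ at the nodes $0,\dots,b$. For an integer $M$ to be chosen, put

$$F(z)=e^{tz}\sum_{i=0}^M\frac{(-tz)^i}{i!},\qquad\text{so that}\quad F(0)=1,\quad F'(z)=te^{tz}\frac{(-tz)^M}{M!}.$$

Define $A_j$ by

$$A_j(t)e^{jt}=\delta_jF(j)-\operatorname{Res}_{z=j}F'(z)R(z).$$

Each $A_j$ is a polynomial of degree at most $M+a$. Its coefficients are rational and can be computed by polynomial arithmetic.

**Bounds on $Q$ and $R$.** The product formula gives $0\le Q\le1$ on $[j_0,j_0+1]$, and $|Q(z)|\le\cosh(\pi|z-b/2|)$ everywhere.

Suppose $z$ is at distance at least $1/2$ from every node. Order the nodes by distance from $\operatorname{Re}z$, and let $\alpha$ be the distance from $\operatorname{Re}z$ to $\mathbb Z$. The first two nodes contribute at least $1/4$ to $\prod_j|z-j|$. The $i$th subsequent pair contributes at least $(i+\alpha)(i+1-\alpha)\ge i(i+1)$. By Wallis' product,

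$$|Q(z)|\ge\prod_{i\ge1}\frac{i(i+1)}{(i+1/2)^2}=\frac\pi4 .$$

For such $z$, the integrand of $R(z)$ has modulus at most $1+(4/\pi)^a$ when $|z-s|\ge1$. When $|z-s|<1$, we use that the integrand is a polynomial in $s$, and apply the maximum principle on the unit circle about $z$. That circle lies within $5/2$ of $b/2$, so the modulus is at most $1+(\frac4\pi\cosh\frac{5\pi}2)^a\le e^{8a}$. Thus $|R(z)|\le e^{8a}$.

**The first inequality.** Take $M\ge e^2\beta(b+1)$. Then $|F'(z)|\le\beta e^{\beta(b+1)-M}$ for $|z|\le b+1$. Computing the residue on $|z-j|=1/2$ gives

$$|A_j(t)e^{jt}-\delta_j|\le(b+e^{8a})\,\beta e^{\beta(b+1)-M}.$$

This is at most $\xi$ for some $M=O(a+b\beta+\log(1/\xi))$.

**The second inequality.** Let $\Gamma$ be the circle with center $b/2$ and radius $Y=ab/\beta\ge b$. It encloses all the nodes. By the residue theorem and Cauchy's formula, the term $1/(z-s)$ in $R$ contributes $F(j_0+1)-F(j_0)$ to the sum of the residues. This cancels $\sum_j\delta_jF(j)$, and leaves

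$$\sum_jA_j(t)e^{jt}=\frac1{2\pi i}\oint_\Gamma F'(z)\int_{j_0}^{j_0+1}\frac{Q(s)^a}{Q(z)^a}\,\frac{ds}{z-s}\,dz .$$

On $\Gamma$ we have $|z-s|\ge Y/2$ and $|F'(z)|\le\beta e^{2\beta|z|}\le\beta e^{3ab}$. Each of the $(b+1)/2$ quadratic factors of $Q(z)$ has modulus at least $4Y^2/b^2-1\ge(a/\beta)^2$. Hence $|Q(z)|^a\ge(a/\beta)^{ab}$, and the claim follows. ∎

*Proof of Theorem 4.3.* Let $y_c$ and $x_c$ be the centers of the two balls, and put $T_{ij}=\langle y_i-y_c,x_j-x_c\rangle/h^2$. This matrix has width $d$ and height at most $B$. The exponent of the kernel equals $T_{ij}$ plus a function of $i$ plus a function of $j$. For suitable weights, $K$ is therefore a known positive multiple of $\overline{\exp(T)}$. By (2.2), the latter matrix has spectral norm at least $e^{-B}$. Let $\sigma=\sigma_{r+1}(\overline{\exp(T)})$.

Set

$$\beta=2B,\qquad\theta=\epsilon/6,\qquad\xi=\theta/(200b^2),\qquad\rho=\xi e^{-\beta}.$$

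The hypothesis forces $a>C_*B$, so Lemma 6.2 applies. Define

$$\Psi(t,u)=u-\sum_{j=0}^bA_j(t)u^{j+1}.$$

We verify the conditions of Lemma 6.1 with $f=\exp$, $B'=\beta$ and $\kappa=2$.

First, a Taylor polynomial $p$ of degree $k_0=O(B+\log(b/\epsilon))$ satisfies $|e^t-p(t)|\le\rho/16$ for $|t|\le\beta$.

Second, if $C_*\ge2e^4$, then

$$|\Psi(t,e^t)-e^t|\le2\beta e^\beta(e^3\beta/a)^{ab}\le2\beta e^{\beta-ab}\epsilon\tau=:\tau_0 .$$

We have $ab\ge C_*Bb$ and $\rho=\epsilon e^{-2B}/(1200b^2)$. A sufficiently large absolute constant $C_*$ therefore ensures $\tau_0\le\tau\rho/16$.

Third, suppose $|u-e^t|\le3\rho$, and put $z=ue^{-t}$. Then $|z-1|\le3\xi\le1/b$. For $j\le b$, this gives $|z|^j\le e$ and $|z^j-1|\le3eb\xi$. Since $\sum_j(j+1)\delta_j=1$,

$$|\partial_u\Psi|=\Big|1-\sum_j(j+1)A_j(t)e^{jt}z^j\Big|\le6eb(b+1)\xi+e(b+1)^2\xi\le\theta/4 .$$

Lemma 6.1 now gives an implicit representation of degree $b+1$ and rate $\theta$. Its coefficients are polynomials in $T$ of degree $O(a+bk_0)$, so its width is $d^{O(a+bk_0)}$. The matrix $p(T)$ has width at most $d^{k_0+1}$. With $r'=r+d^{k_0+1}$, we obtain $\sigma_{r'+1}(\bar L_\star)\le\sigma+2\tau_0$.

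Apply Theorem 3.3(a) with rank $r'$, and add $p(T)$ to the result. The weighted spectral error is at most

$$4\theta(\sigma+2\tau_0)+\tau\rho+2\tau_0\le\epsilon\sigma+\tau e^{-B},$$

which gives (1.2). The work is $N\big(d^{\,a+bk_0}(r'\log(1/\tau))^{b+1}\big)^{O(1)}=N(d^a\hat r^b)^{O(1)}$. ∎

### 6.8. Proof of Proposition 4.5

We follow the sparse plus low-rank strategy of [23]. Let $(a_i)$ and $(b_j)$ be the two lists, and let $Z$ be the indicator matrix of orthogonal pairs. Fix a small $\eta>0$. If there are more than $n^\eta$ such pairs, testing $O(n^{2-\eta})$ random pairs finds one with probability $0.99$. Otherwise $Z$ has rank below $r=\lceil n^\eta\rceil+1$. One product with $\tilde K$ determines the sum of the entries of $K$ to within $n\|K-\tilde K\|_2$.

For (a), take $y_i=a_i/\sqrt d$, $x_j=b_j/\sqrt d$ and

$$f(t)=1+8^{-d}\prod_{l=1}^d(1-dt/l).$$

On $|t|\le2$, the product has modulus at most $\binom{3d}{d}\le8^d$. Also, $K=\mathbf 1+8^{-d}Z$, so $\sigma_{r+1}(K)=0$ and $\|K\|_2\le2n$. With $\tau=8^{-d}/(8n^2)$, we learn the number of orthogonal pairs to within $1/4$.

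For (b), take $h^{-2}=\log(16n^2)$ and

$$y_i=\big(a_i,\sqrt{d-\|a_i\|^2},0\big),\qquad x_j=\big(-b_j,0,\sqrt{d-\|b_j\|^2}\big).$$

Then $B=O(\log^2n)$, and $K$ is a known multiple of $Z+E$, where $E$ vanishes on orthogonal pairs and $0\le E_{ij}\le1/(16n^2)$. We have $\sigma_{r+1}(Z+E)\le1/(16n)$ and $\|Z+E\|_2\le n$. With $\tau=1/(16n^2)$, we learn the number of orthogonal pairs to within $3/16$.

In both cases the time is $(n^{2-\eta}+n^{2-\delta+O(\eta)})(\log n)^{O(1)}$. We can choose $\eta$ small and independent of $C$, which contradicts the hypothesis. ∎
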